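\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}

\title{Warm restarts can make stochastic gradient descent climb:\\ tight bounds for the logarithmic and cosine step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much warm restarts can raise the loss of stochastic gradient descent (SGD) on an $L$-smooth non-convex function. Consider cycles of length $T$, isotropic Gaussian gradient noise of variance $\sigma^2$, and the logarithmic step size with initial value $\frac{\ln T}{L\sqrt T}$. We prove that a cycle raises the expected loss by at most $(1+o(1))\frac{\sigma^2\ln^2T}{32L\sqrt T}$. For every dimension $d\ge2$ and large $T$, we construct a coercive function on which SGD, started at a global minimizer, climbs by a fraction $(1-\frac1d)^2-o(1)$ of this amount per cycle, over any number of cycles. We then bound the expected squared gradient norm at the usual random iterate of the $l$-th cycle, for $l$ at most polynomial in $T$. Its worst case over all dimensions is $\Theta(\frac1{\sqrt T}+\frac{l\ln^2T}{T})$, against $\Theta(\frac1{\sqrt T}+\frac{l\ln T}{T})$ for the cosine step size with its standard tuning. If the noise is only assumed to have bounded variance, both rates become $\Theta(\frac l{\sqrt T})$.
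\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) \cite{robbins} is often run in cycles. The step size decays to zero within a cycle and is then reset, and the next cycle continues from the last iterate. Loshchilov and Hutter \cite{loshchilov} popularized these \emph{warm restarts} with the cosine step size. Soheil Shamaee, Fathi Hafshejani and Saeidian \cite{shamaee} proposed the logarithmic step size $\eta_t=\eta_0(1-\frac{\ln t}{\ln T})$, which permits an initial value that is larger by a factor $\ln T$.

For smooth non-convex functions, a single cycle is well understood. Ghadimi and Lan \cite{ghadimi} bounded the expected squared gradient norm at a random iterate by $O(\frac1{\sqrt T})$ for a constant step size. The same rate holds for the cosine step size \cite{li} and the logarithmic step size \cite{shamaee}, and Drori and Shamir \cite{drori} showed that it cannot be improved.

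Less is known after several restarts. The guarantee for $l$ cycles in \cite[Corollary 3.2]{shamaee} carries a factor $l$. It also contains the largest loss at the start of a cycle, for which no bound is given. Both features disappear if the output is sampled from the whole run, since the losses then telescope. However, the algorithm takes its output from the last cycle, and the motivation in \cite{shamaee}, as in \cite{wang}, is to favor late iterates. We therefore ask whether restarts can really raise the loss again and again, and how fast.

Noise that is tailored to the function is known to be able to raise the loss. The construction in \cite{drori} uses a fresh coordinate at each step, and the one in \cite{fatkhullin} makes the iterate jump over a barrier. Our main results instead use independent isotropic Gaussian noise in a fixed dimension. In this model the step size acts as a temperature, and its decay can be very beneficial \cite{ozgul}. We show that a periodic temperature can also drive the iterate uphill. Table~\ref{tab:rates} lists the resulting rates.

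This mechanism comes from physics. Temperature oscillations can drive a Brownian motor \cite{reimann}, and a channel of varying width exerts an entropic force \cite{zwanzig,ai}. The work of a Brownian heat engine is limited by entropy changes and transport costs \cite{schmiedl,fu}. We borrow these ideas, along with the Langevin interpolation of Vempala and Wibisono \cite{vempala} and the Lyapunov approach to diffusions in tubes \cite{pinsky,menshikov}. To our knowledge, the worst-case cost of a restart over all smooth functions has not been determined before.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\small
\begin{tabular}{|l|l|c|c|c|}
\hline
Quantity & Noise & Logarithmic & Cosine & Reference\\
\hline
Gradient, one cycle & Bounded variance & $O(\frac1{\sqrt T})$ & $O(\frac1{\sqrt T})$ & \cite{shamaee,li}\\
Gradient, cycle $l$ & Bounded variance & $O(\frac{l(1+M)}{\sqrt T})$ & -- & \cite{shamaee}\\
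\hline
Loss increase, $l$ cycles & Gaussian & $\Theta(\frac{l\ln^2T}{\sqrt T})$ & $\Theta(\frac{l\ln T}{\sqrt T})$ & Cor.~\ref{cor:up}, Thm.~\ref{thm:low}\\
Gradient, cycle $l$ & Gaussian & $\Theta(\frac1{\sqrt T}+\frac{l\ln^2T}T)$ & $\Theta(\frac1{\sqrt T}+\frac{l\ln T}T)$ & Thm.~\ref{thm:grad}\\
Gradient, cycle $l$ & Bounded variance & $\Theta(\frac l{\sqrt T})$ & $\Theta(\frac l{\sqrt T})$ & Thm.~\ref{thm:bv}\\
\hline
\end{tabular}
\caption{Worst-case rates under the standard tuning \eqref{tuning}. Here $M$ is the largest optimality gap at the start of a cycle. The third row holds for each $d\ge2$ and all $l$. The last two rows take the worst case over all dimensions and assume that $l$ is at most polynomial in $T$.}
\label{tab:rates}
\end{table}

\subsection{Contribution}
\begin{itemize}
\item For isotropic Gaussian noise and nonincreasing steps $\eta_t\le\frac1{2L}$, we prove a dimension-free bound on the increase of the loss. The usual term $\frac{L\sigma^2}2\sum_t\eta_t^2$ is replaced by $\frac{\sigma^2}4\sum_t\eta_t\min\{L\eta_t,\frac1t\}$ plus an explicit remainder.
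\item We show that warm restarts can pay this amount in every cycle. Under the standard tuning and in each dimension $d\ge2$, our example matches the upper bound up to a factor $(1-\frac1d)^2$ for the logarithmic step size and $1-\frac1d$ for the cosine step size. The constant is therefore asymptotically exact in the worst case over dimensions.
\item For polynomially many cycles, we find the exact order of the worst-case gradient norm in the last cycle. Under the assumptions of \cite{shamaee}, the factor $l$ cannot be removed. Under Gaussian noise and with many restarts, the logarithmic step size is worse than the cosine step size by a factor of order $\ln T$.
\end{itemize}

Section 2 gives the assumptions and the step sizes. Section 3 contains the upper and lower bounds, Section 4 compares the step sizes, and Section 5 concludes. The lemmas of Section 3 are proved in Appendix A.

We use the following notation:
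\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\|x\|_2=(\E\|x\|^2)^{1/2}$ for a random vector $x$, and $n=\ln T$.
\item Asymptotic notation refers to $T\to\infty$. The implied constants, and the constant $C$, may depend on the fixed parameters of a statement or a construction, but never on $l$.
\end{itemize}

\section{Problem Set-Up}
We minimize $f:\R^d\to\R$ by the iteration
\begin{equation}\label{sgd}
x_{t+1}=x_t-\eta_t\big(\nabla f(x_t)+\xi_t\big)
\end{equation}
from a deterministic point. Throughout, $L,\sigma>0$ and $\Delta\ge0$ are fixed.
\begin{itemize}
\item \textbf{Assumption 1.} The gradient of $f$ is $L$-Lipschitz.
\item \textbf{Assumption 2.} Given the past, $\xi_t$ has mean zero and second moment at most $\sigma^2$.
\item \textbf{Assumption 2G.} The $\xi_t$ are independent Gaussian vectors with mean zero and covariance $\frac{\sigma^2}dI$.
\item \textbf{Assumption 3.} The initial loss exceeds $f^*=\inf f>-\infty$ by at most $\Delta$.
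\end{itemize}
Assumption 2G is a special case of Assumption 2. Assumptions 1 and 2 give the standard descent inequality \cite{ghadimi}
\begin{equation}\label{descent}
\E f(x_{t+1})\le\E f(x_t)-\eta_t\Big(1-\frac{L\eta_t}2\Big)\E\|\nabla f(x_t)\|^2+\frac{L\sigma^2\eta_t^2}2 .
\end{equation}

\subsection{The Step Sizes}
We treat both step sizes through one definition.
\begin{definition}\label{def:reg}
Let $p\in\{1,2\}$ and $\beta\in(0,1)$. A cycle $\eta_t=\eta_0\theta_t$, $1\le t\le T$, given for each $T$, is $(p,\beta)$-regular if $L\eta_0=T^{-\beta+o(1)}$, $1\ge\theta_1\ge\dots\ge\theta_T\ge0$, and:
\begin{itemize}
\item[(a)] $\theta_{\lceil T^u\rceil}\to(1-u)^{p-1}$ for every $u\in(0,1)$;
\item[(b)] there is $t_c\ge T/2$ with $\theta_{t_c}\to0$ and $\sum_{t\ge t_c}\theta_t=T^{1-o(1)}$.
\end{itemize}
For such a cycle we write
\[
S=\sum_{t=1}^T\eta_t,\qquad Q=\sum_{t=1}^T\eta_t^2,\qquad H_T=\frac{(1-\beta)^p}{4p}\,\sigma^2\eta_0\ln T .
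\]
\end{definition}
The logarithmic step size $\theta_t=1-\frac{\ln t}{\ln T}$ has $p=2$, and the cosine step size $\theta_t=\frac12(1+\cos\frac{\pi t}T)$ has $p=1$. For both, (b) holds with $t_c=\lceil T-\frac Tn\rceil$, because $\theta_t\ge\frac1{4n^2}$ for $t\le T-\frac T{2n}$. The \emph{standard tuning} of \cite{shamaee,li} is
\begin{equation}\label{tuning}
\eta_0=\frac{c_0\ln T}{L\sqrt T}\quad\text{(logarithmic)},\qquad \eta_0=\frac{c_0}{L\sqrt T}\quad\text{(cosine)},
\end{equation}
with a constant $c_0>0$. It has $\beta=\frac12$ and $Q=\Theta(1)$. Moreover, $LS\sim c_0\sqrt T$ in the first case and $LS\sim\frac12c_0\sqrt T$ in the second.

Let $\Ent(x)$ denote differential entropy, and let $\N(x)=\frac d{2\pi e}e^{2\Ent(x)/d}$ be the entropy power.
\begin{lemma}\label{lem:ent}
For independent random vectors $x,x'$ with finite entropies and second moments, we have:
\begin{itemize}
\item $\N(x)\le\E\|x-a\|^2$ for all $a\in\R^d$, with equality for an isotropic Gaussian of mean $a$;
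\item $\N(x+x')\ge\N(x)+\N(x')$;
\item $\N(x-s\nabla f(x))\ge(1-sL)^2\N(x)$ under Assumption 1, for $0\le s<\frac1L$.
\end{itemize}
\end{lemma}
The first two items are the maximum entropy property and the entropy power inequality \cite{cover}. The third is the change of variables formula for a bi-Lipschitz map whose Jacobian is at least $(1-sL)^d$.

\section{Algorithm and convergence}
Algorithm~\ref{alg} is the warm restart method of \cite{shamaee}, with the cycles numbered from $1$ to $l$.

\begin{algorithm}[h]
\caption{SGD with warm restarts}\label{alg}
Input: steps $\eta_1,\dots,\eta_T$, initial point $x_1^1$, number of cycles $l$.\\
\For{$i=1,\dots,l$}{
\For{$t=1,\dots,T$}{Obtain $x_i^{t+1}$ from $x_i^t$ by \eqref{sgd}.}
$x_{i+1}^1=x_i^{T+1}$}
Output: $x_{l+1}^1$.
\end{algorithm}

\subsection{An upper bound for the increase of the loss}
The first lemma says that one step can raise the loss essentially only by raising the entropy, and that moving the distribution has a cost.
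\begin{lemma}\label{lem:free}
Under Assumptions 1 and 2G, let $t\ge2$ and $0<\eta_1,\dots,\eta_t\le\frac1{2L}$. There is $a_t\ge0$ such that $\|x_{t+1}-x_1\|_2\le\|x_t-x_1\|_2+\sqrt{\eta_ta_t}$ and
\[
\E f(x_{t+1})-\E f(x_t)\le\frac{\sigma^2\eta_t}4\ln\frac{\N(x_{t+1})}{\N(x_t)}-\frac{a_t}2+\frac{L^2\eta_t^3}6\E\|\nabla f(x_t)\|^2+\frac{L^2\sigma^2\eta_t^3}4 .
\]
\end{lemma}

\begin{theorem}\label{thm:up}
Under Assumptions 1 and 2G, if $\frac1{2L}\ge\eta_1\ge\dots\ge\eta_N\ge0$, then
\[
\E f(x_{N+1})-f(x_1)\le\frac{\sigma^2}4\sum_{t=1}^N\eta_t\min\Big\{L\eta_t,\frac1t\Big\}+\sigma^2\eta_1\Big(2+\frac{L^2}3\sum_{t=1}^N\eta_t^2\Big).
\]
\end{theorem}
\begin{proof}
Delete the zero steps, and let $S_t$ and $Q_t$ be the partial sums of $\eta_t$ and $\eta_t^2$. We may assume that the left side is positive. Then \eqref{descent} gives $\sum_t\eta_t\E\|\nabla f(x_t)\|^2\le L\sigma^2Q_N$, so the last two terms of Lemma~\ref{lem:free} sum to at most $\frac13L^2\sigma^2\eta_1Q_N$.

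If $LS_N<1$, the theorem follows from \eqref{descent}. Otherwise, let $k$ be the first index with $LS_k\ge1$. Then $LS_k\le\frac32$ and $\eta_k\le LQ_k\le\frac32\eta_1$. Put $A=\sum_{t\le k}\eta_t\E\|\nabla f(x_t)\|^2+\sum_{t>k}a_t$ and $\eta_{N+1}=0$. Using \eqref{descent} for $t\le k$, Lemma~\ref{lem:free} for $t>k$, and summation by parts, we have
\begin{equation}\label{parts}
\E f(x_{N+1})-f(x_1)\le\frac34\sigma^2\eta_1+\frac13L^2\sigma^2\eta_1Q_N-\frac A2+\frac{\sigma^2}4\sum_{t>k}(\eta_t-\eta_{t+1})\ln\frac{\N(x_{t+1})}{\N(x_{k+1})}.
\end{equation}
Lemma~\ref{lem:ent} and the bound $1-s\ge4^{-s}$ on $[0,\frac12]$ give
\[
\N(x_{k+1})\ge\sigma^2Q_k\prod_{t\le k}(1-L\eta_t)^2\ge\frac{\sigma^2Q_k}{64}.
\]
Next, $\|x_{k+1}-x_1\|_2\le\sigma\sqrt{Q_k}+\sum_{t\le k}\eta_t\|\nabla f(x_t)\|_2$. Thus Lemma~\ref{lem:free} and the Cauchy--Schwarz inequality give, for $t>k$,
\[
\N(x_{t+1})\le\|x_{t+1}-x_1\|_2^2\le\big(\sigma\sqrt{Q_k}+\sqrt{S_tA}\big)^2\le(1+LS_t)\Big(\sigma^2Q_k+\frac AL\Big).
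\]
The logarithm in \eqref{parts} is therefore at most $\ln(1+LS_t)+\ln64+\frac A{\sigma^2\eta_k}$. The last of these terms contributes at most $\frac A4$, which $-\frac A2$ absorbs. The middle one is covered by $\frac34+\frac14\ln64<2$. Finally, since $S_{t-1}\ge(t-1)\eta_t$,
\[
\sum_{t=1}^N(\eta_t-\eta_{t+1})\ln(1+LS_t)=\sum_{t=1}^N\eta_t\ln\Big(1+\frac{L\eta_t}{1+LS_{t-1}}\Big)\le\sum_{t=1}^N\eta_t\min\Big\{L\eta_t,\frac1t\Big\}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:up}
Under Assumptions 1 and 2G, let the cycle be $(p,\beta)$-regular with $Q=o(\ln T)$. Then, uniformly in $d$, $f$, $x_1^1$ and $l$,
\[
\E f(x_{l+1}^1)-f(x_1^1)\le(1+o(1))\,lH_T .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:up} to each cycle, conditionally on its first point. The remainder is $o(H_T)$. By Definition~\ref{def:reg}(a) and bounded convergence,
\[
\sum_t\theta_t\min\Big\{L\eta_t,\frac1t\Big\}\le1+\sum_{t>1/(L\eta_0)}\frac{\theta_t}t=(1+o(1))\,n\int_\beta^1(1-u)^{p-1}du.\qedhere
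\]
\end{proof}

\subsection{A function on which the restarts climb}\label{sec:tube}
Our function confines the iterate to a tube with alternating narrow and wide sections. While the step is large, the noise pushes the iterate toward the next wide section, although the floor rises. When the step is almost zero, the iterate slides down a gentle slope into the next narrow section, which is higher than the previous one.

Fix $d\ge2$ and a $(p,\beta)$-regular cycle. Put
\[
e_0=\frac{\sigma^2\eta_0}{2d},\qquad \gamma_t=L\eta_t,\qquad \Gamma_{s,t}=\sum_{s\le k<t}\gamma_k,\qquad \Gamma=LS,\qquad\alpha=\frac{1-\beta}2 .
\]
Substitute $x=\sqrt{e_0/L}\,X$ and $f(x)=e_0F(X)$. Then $f$ is $L$-smooth exactly when $F$ is $1$-smooth, and $\|\nabla f\|^2=e_0L\|\nabla F\|^2$. The iteration becomes
\[
X_{t+1}=X_t-\gamma_t\nabla F(X_t)+\sqrt{2\gamma_t\theta_t}\,Z_t
\]
with standard Gaussian $Z_t$. We write $X=(z,y)\in\R\times\R^{d-1}$.

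A \emph{profile} is a triple of smooth functions $r,h,\omega$ of a variable $u\in\R$, independent of $T$. They are bounded, have bounded derivatives, and satisfy $\zeta\le r\le h-\zeta$ and $h\le\alpha-\zeta$ for some $\zeta>0$. We use $u$ as a coordinate along the axis, through $z=n\int_0^uT^{h(s)}ds$, and set
\[
\Lambda(z)=T^{h(u)},\qquad R(z)=T^{r(u)},\qquad W(u)=\int_0^u\omega(s)\,ds,\qquad w(z)=nW(u).
\]
Let $\rho(s)$ equal $0$ for $s\le0$, $\frac{s^2}4$ for $0\le s\le2$, and $s-1$ for $s\ge2$. We define
\begin{equation}\label{F}
F(z,y)=w(z)+\rho(D),\qquad D=\|y\|-R(z).
\end{equation}
Thus $R$ is the radius of the tube, $w$ is the height of its floor, and $\Lambda$ is the length scale on which they vary. Primes denote derivatives in $u$ for $r,h$ and the function $b$ below, and derivatives in $z$ for $\Lambda,R,w$. We have
\begin{equation}\label{der}
\frac{d(nu)}{dz}=\frac1\Lambda,\qquad\Lambda'=h',\qquad R'=\frac{r'R}\Lambda,\qquad w'=\frac\omega\Lambda .
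\end{equation}
Hence $R',R'',w',w''$ are uniformly $o(1)$. Where $D\ge0$ we have $\|y\|\ge T^\zeta$, so $\|\nabla D\|=1+o(1)$ and $\|\nabla^2D\|=o(1)$. It follows that $F$ is $(1+o(1))$-Lipschitz and $(\frac12+o(1))$-smooth.

The effective drift along the tube turns out to be
\[
\mu_t(u)=\theta_tb'(u)-\omega(u),\qquad\text{where } b=(d-1)r-h .
\]
We call a stretch of the run \emph{tame} if $D(X_t)\le n^2$ and $\|Z_t\|\le n$ throughout it. On a tame stretch each step has length $o(1)$.

\begin{lemma}\label{lem:tame}
Suppose that $D\le0$ at the initial point. For every fixed $K$ and all large $T$, each cycle is tame with probability at least $1-T^{-K}$.
\end{lemma}

The next lemma shows that the coordinate $u_t$ of $X_t$ follows the sign of $\mu_t$.
\begin{lemma}\label{lem:pass}
Fix $\lambda,c,g>0$ and $a\le a'$, and let $I=[a-g,a'+g]$. Let $[t_0,t_1]$ be a stretch within one cycle, and suppose that $\mu_t\ge\lambda\theta_t+c$ on $I$ for $t_0\le t<t_1$. Put
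\[
P=CT^{-\lambda g}\big(1+\Gamma_{t_0,t_1}T^{-2h(a'+g)}\big).
\]
For large $T$ and every state at time $t_0$ with $u_{t_0}\ge a$, we have:
\begin{itemize}
\item[(i)] $\Prob\big(\text{the stretch is tame and }\min_{t_0\le t\le t_1}u_t\le a-g\big)\le P$;
\item[(ii)] if $\Gamma_{t_0,t_1}\ge T^{2\max_Ih+c}$, then $\Prob\big(\text{the stretch is tame and }u_{t_1}<a'\big)\le P$.
\end{itemize}
These bounds are uniform over translations of $I$.
\end{lemma}

We now choose the profile. For $0\le s<\alpha$ let $\vartheta(s)=(2\alpha-2s)^{p-1}$. This is the limit of $\theta_t$ at $t=T^{\beta+2s}$, the time needed to diffuse over a distance $T^s$. Take $\varepsilon\in(0,1)$, $\delta>0$, $0<\zeta\le\min\{\frac\delta{16},\frac\alpha4\}$ and $h_0\in[2\zeta,\alpha-\zeta]$. The pair $(r,h)$ is $4$-periodic and is given as follows:
\begin{itemize}
\item On $[0,1]$ it equals $(\zeta,h_0)$.
\item On $[1,2]$ it moves monotonically along a segment to $(h_0-\zeta,h_0)$, and then along a segment to $(\alpha-2\zeta,\alpha-\zeta)$. The parametrization is smooth, and all its derivatives vanish at the vertices.
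\item On $[2,3]$ it is constant, and on $[3,4]$ it retraces its path.
\end{itemize}
Then $h$ and $b$ are nondecreasing on $[0,3]$. With $\chi=(1-\varepsilon)\vartheta(h)$, put
\[
\omega=\chi b'-\delta\quad\text{on }\bigcup_{j\ge0}[4j+1,4j+2],\qquad\omega=-\delta\quad\text{elsewhere}.
\]
For $u\ge0$ we have $W(u+4)=W(u)+\kappa$, where
\begin{equation}\label{kappa}
\kappa=(1-\varepsilon)\Big[(d-1)(h_0-2\zeta)\vartheta(h_0)+(d-2)\int_{h_0}^{\alpha-\zeta}\vartheta\Big]-4\delta .
\end{equation}
Our choices will have $\kappa>0$, so $F$ is coercive. Since $W$ decreases on $(-\infty,1]$ and on $[2,5]$, the function $F$ has a global minimizer with $u\in[1,2]$ and $y=0$. We start SGD there.

Define the \emph{level} of a point as $j=\lfloor\frac14(u-\frac12)\rfloor$. The initial level is $0$, and $\omega\ge-\delta$ implies
\begin{equation}\label{level}
F(X)-\min F\ge n(\kappa j-5\delta)\qquad\text{for all }X .
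\end{equation}

\begin{lemma}\label{lem:cycle}
There is $g>0$, depending on $h,\vartheta,\varepsilon,\zeta$ but not on $\delta$ or $d$, such that the following holds for large $T$. Let a cycle start at any point of level $j\in\mathbb Z$, let $j^+$ be its final level, and put $P_0=T^{-\delta g/5}$.
\begin{itemize}
\item[(i)] With probability at least $1-P_0$, either the cycle is not tame, or it reaches $u\ge4j+\frac52$ within $T^{1-\zeta/2}$ steps and ends with $j^+\ge j+1$.
\item[(ii)] For $k\ge2$, $\Prob(\text{the cycle is tame and }j^+\le j-k)\le P_0^{k-1}$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:low}
Let $d\ge2$, let the cycle be $(p,\beta)$-regular, and let $0<c_*<(1-\frac1d)^p$. For all large $T$ there are a coercive, Lipschitz and $L$-smooth function $f:\R^d\to\R$ and a global minimizer $x_1^1$ of $f$ such that, under Assumption 2G,
\[
\E f(x_{l+1}^1)-f^*\ge c_*\,lH_T\qquad\text{for every }l\ge1 .
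\]
\end{theorem}
\begin{proof}
Let $j_i$ be the level at the start of cycle $i$, and let $V_i=(j_i+1-j_{i+1})_+$. By Lemma~\ref{lem:cycle},
\[
\E[V_i;\text{ cycle $i$ is tame}]\le2P_0+\sum_{k\ge2}P_0^{k-1}=o(1).
\]
Also, $V_i$ is at most $2$ plus the distance traveled in the cycle. Since $F$ is Lipschitz, $\E V_i^2=O(T^2)$. By Lemma~\ref{lem:tame} with $K=3$ and the Cauchy--Schwarz inequality, the event that the cycle is not tame also contributes $o(1)$. These estimates are uniform in $i$, so $\E j_{l+1}\ge(1-o(1))l$. Now \eqref{level} gives
\[
\E f(x_{l+1}^1)-f^*\ge e_0\,n\,l\,\big((1-o(1))\kappa-5\delta\big).
\]
Choose $h_0=\alpha-\zeta$ if $p=1$, and $h_0=\frac\alpha d$ if $p=2$. As $\varepsilon,\delta,\zeta\to0$, the number \eqref{kappa} tends to $(d-1)\alpha$ in the first case and to $d(1-\frac1d)^2\alpha^2$ in the second. In both cases the limit is $d(1-\frac1d)^p\int_0^\alpha\vartheta$. Since $e_0nd\int_0^\alpha\vartheta=H_T$, it suffices to fix $\varepsilon,\delta,\zeta$ small enough.
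\end{proof}

This proof uses only three properties of $Z_t$: symmetry, identity covariance, and the tail and exponential moment bounds in the proof of Lemma~\ref{lem:tame}. They also hold when $Z_t$ is uniform on the $2d$ signed coordinate vectors of length $\sqrt d$. Theorem~\ref{thm:low} therefore holds as well for SGD on the finite sum with components $f(x)\pm\sigma x^{(k)}$, $1\le k\le d$, where $x^{(k)}$ is the $k$-th coordinate.

\subsection{Convergence results for the last cycle}
As in \cite[Theorem 3.1]{shamaee}, let $\bar x_l$ equal $x_l^t$ with probability $\eta_t/S$. Let $\mathcal E(l,T)$ be the supremum of $\E\|\nabla f(\bar x_l)\|^2$ over all dimensions and all instances that satisfy Assumptions 1, 2 and 3. Define $\mathcal E_G(l,T)$ in the same way with Assumption 2G.

The next lemma converts the height gained in the first $l-1$ cycles into a large gradient in cycle $l$.
\begin{lemma}\label{lem:release}
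Consider either step size with the tuning \eqref{tuning}, and fix $K\ge1$ and $c_*<1$. There is a dimension $d$ with the following property. For all large $T$ and all $T^{1/4}\le l\le T^K$, some $L$-smooth function on $\R^d$, started at a global minimizer, has $\E\|\nabla f(\bar x_l)\|^2\ge c_*\,lH_T/S$ under Assumption 2G.
\end{lemma}

\begin{theorem}\label{thm:grad}
Fix $K\ge1$ and use the tuning \eqref{tuning}. Uniformly in $1\le l\le T^K$,
\[
\mathcal E_G(l,T)=\Theta\Big(\frac1{\sqrt T}+\frac{l\ln^pT}T\Big),
\]
where $p=2$ for the logarithmic step size and $p=1$ for the cosine step size. If in addition $l\ln^pT/\sqrt T\to\infty$, then
\[
\mathcal E_G(l,T)\sim\frac{\sigma^2l\ln^2T}{32T}\quad\text{(logarithmic)},\qquad\mathcal E_G(l,T)\sim\frac{\sigma^2l\ln T}{4T}\quad\text{(cosine)}.
\]
\end{theorem}
\begin{proof}
Summing \eqref{descent} over cycle $l$ and using Corollary~\ref{cor:up}, we have
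\[
\mathcal E_G(l,T)\le(1+o(1))\frac{\Delta+\frac12L\sigma^2Q+(l-1)H_T}S .
\]
Here $H_T/S\sim\frac{\sigma^2\ln^2T}{32T}$ for the logarithmic step size and $H_T/S\sim\frac{\sigma^2\ln T}{4T}$ for the cosine step size.

For $f(x)=\frac L2\|x\|^2$ started at $0$, inequality \eqref{descent} is an equality, and induction gives $\E f\le\frac12\sigma^2\eta_0$ at all times. Hence $\mathcal E_G(l,T)\ge\frac{\sigma^2(LQ-\eta_0)}{2S}=\Omega(\frac1{\sqrt T})$. This settles the case $l<T^{1/4}$. Together with Lemma~\ref{lem:release}, it settles the remaining cases.
\end{proof}

For general noise, a much simpler example suffices. It follows the barrier ideas of \cite{drori,fatkhullin}.
\begin{theorem}\label{thm:bv}
Fix $K\ge1$. For both step sizes with the tuning \eqref{tuning}, $\mathcal E(l,T)=\Theta(\frac l{\sqrt T})$ uniformly in $1\le l\le T^K$. The lower bound holds for $d=1$.
\end{theorem}
\begin{proof}
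Summing \eqref{descent} over all $l$ cycles gives $\mathcal E(l,T)\le(1+o(1))(\Delta+\frac12lL\sigma^2Q)/S$. For $l=1$, the quadratic above gives the lower bound.

For $l\ge2$, put $a^2=(l-1)\sigma^2Q$ and $G^2=\frac{La^2}{12S}$. Let $f$ be even, with $f(0)=0$ and
\[
f'(x)=L\min\{x,a-x\}\ \ (0\le x\le a),\qquad f'(a+s)=-\min\{Ls,\,G,\,L(3GS-s)_+\}\ \ (s\ge0).
\]
Then $f$ is $L$-smooth. It is nonnegative because $f(a)=\frac{La^2}4=3G^2S$. Start at $0$.

In the first $l-1$ cycles, whenever the iterate is $0$ and $\eta_t>0$, let $\xi_t=\pm a/\eta_t$ with probability $\frac{\sigma^2\eta_t^2}{2a^2}$ each. In the first step of cycle $l$, let $\xi_1=\pm\sigma$ with equal probabilities. In all other cases let the noise be zero. Assumption 2 holds.

With probability at least $\frac12(1-e^{-1})$, the iterate jumps to a critical point $\pm a$ before cycle $l$ and is then kicked outward. From then on, $s=|x|-a$ is multiplied by $1+L\eta_t$ in each step until $s\ge G/L$. The steps used for this have sum $O(\ln T)=o(S)$. Since $s\le\sigma\eta_1+GS\le2GS$ throughout, $|f'|=G$ for the rest of the cycle. Thus $\mathcal E(l,T)=\Omega(G^2)=\Omega(\frac l{\sqrt T})$.
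\end{proof}

\section{Comparison of the Step Sizes}
Table~\ref{tab:cmp} gives the worst-case long-run increase of the loss per $T$ steps under Gaussian noise. Its first row is Theorem~\ref{thm:up} with $N=lT$ and $l\to\infty$. The other rows combine Corollary~\ref{cor:up} and Theorem~\ref{thm:low}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Step size & Lower bound & Upper bound\\
\hline
Constant, $\eta=\frac{c_0}{L\sqrt T}$ & -- & $\frac13c_0^2$\\
Cosine with restarts & $\frac18(1-\frac1d)\ln T$ & $\frac18\ln T$\\
Logarithmic with restarts & $\frac1{32}(1-\frac1d)^2\ln^2T$ & $\frac1{32}\ln^2T$\\
\hline
\end{tabular}
\caption{Increase of the expected loss per $T$ steps for $d\ge2$ and the tuning \eqref{tuning}, in units of $\frac{c_0\sigma^2}{L\sqrt T}$ and up to factors $1+o(1)$.}
\label{tab:cmp}
\end{table}

We draw three conclusions for Gaussian noise:
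\begin{itemize}
\item The cost of a restart is proportional to $\eta_0\ln T$. The larger initial value of the logarithmic step size therefore has a price, although its sums $S$ and $Q$ have the same orders as for the cosine step size.
\item The two step sizes can behave in opposite ways. For $l=\lceil T/\ln^{3/2}T\rceil$, Theorem~\ref{thm:grad} gives $\mathcal E_G\to0$ for the cosine step size and $\mathcal E_G\to\infty$ for the logarithmic one, whatever the constants $c_0$.
\item The order of the steps causes the climb. Take a regular cycle with $l\le T$ and $lL^2Q\le\ln T$, which allows polynomially many cycles when $\beta>\frac12$. If the same $lT$ steps are taken in decreasing order, Theorem~\ref{thm:up} bounds the increase of the loss by $O(H_T)$. With restarts, the worst case for $d\ge2$ is $\Theta(lH_T)$.
\end{itemize}

\section{Conclusion}
We showed that the loss at the restart points, which is left uncontrolled in the guarantee of \cite{shamaee}, can grow linearly in the number of cycles. This happens in the plane, with isotropic Gaussian noise, from a global minimizer. For the standard tuning we found the asymptotically exact rate of growth in the worst case over dimensions, and the exact order of the error in the last of polynomially many cycles.

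These are worst-case results. Our functions depend on $T$ and on the step size, and we make no claim about typical training losses. In a fixed dimension, our bounds on the loss differ by the factor $(1-\frac1d)^p$, and we do not know which of them is exact. In particular, we have no matching lower bound for Gaussian noise when $d=1$.

\subsection*{Appendix A}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:free}}]
Let $\tau=\frac{\sigma^2\eta_t}{2d}$, and let $B_s$ be an independent Brownian motion. Following \cite{vempala}, put
\[
x(s)=x_t-s\nabla f(x_t)+\sqrt{2\tau}B_s,\qquad0\le s\le\eta_t .
\]
Then $x(\eta_t)$ has the law of $x_{t+1}$. For $s>0$, the density $\pi_s$ of $x(s)$ solves
\[
\partial_s\pi_s=-\nabla\cdot(\pi_sv_s),\qquad v_s=-m_s-\tau\nabla\ln\pi_s,\qquad m_s(x)=\E[\nabla f(x_t)\mid x(s)=x].
\]
The vector $x_t$ is a Lipschitz function of Gaussian vectors, so $\pi_s$ is a Gaussian mixture with Gaussian tails. We may therefore differentiate under the integral and integrate by parts. Evaluating all fields at $x(s)$, we obtain
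\[
\frac d{ds}\big(\E f(x(s))-\tau\Ent(x(s))\big)=\E\langle\nabla f+\tau\nabla\ln\pi_s,v_s\rangle=\E\langle\nabla f-m_s-v_s,v_s\rangle\le\frac12\E\|\nabla f-m_s\|^2-\frac12\E\|v_s\|^2 .
\]
By Jensen's inequality and smoothness,
\[
\E\|\nabla f-m_s\|^2\le L^2\E\|x(s)-x_t\|^2=L^2\big(s^2\E\|\nabla f(x_t)\|^2+\sigma^2\eta_ts\big).
\]
As $s\downarrow0$, $\E f(x(s))\to\E f(x_t)$, and Lemma~\ref{lem:ent} gives $\liminf\Ent(x(s))\ge\Ent(x_t)$. Integration over $(0,\eta_t]$ proves the second claim with $a_t=\int_0^{\eta_t}\E\|v_s\|^2ds$.

Finally, $\frac d{ds}\E\|x(s)-x_1\|^2=2\E\langle x(s)-x_1,v_s\rangle$. Hence $\frac d{ds}\|x(s)-x_1\|_2\le\|v_s\|_2$, and the Cauchy--Schwarz inequality gives the first claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:tame}}]
Write $D_t=D(X_t)$, and let $\E_t$ denote expectation given the past. If $D_t\le3$, then $\E_te^{D_{t+1}/4}\le C$, because $D$ and $F$ are Lipschitz.

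If $D_t>3$, then $\|y_t\|\ge T^\zeta$ and $\langle\nabla D,\nabla F\rangle=1+o(1)$. We use $R''=o(1)$ and the inequality
\[
\|y+v\|\le\|y\|+\frac{\langle y,v\rangle}{\|y\|}+\frac{\|v\|^2}{2\|y\|},
\]
which holds for all $v$. They give
\[
D_{t+1}\le D_t-(1-o(1))\gamma_t+\sqrt{2\gamma_t\theta_t}\,\langle\nabla D,Z_t\rangle+o(\gamma_t)\|Z_t\|^2 .
\]
Taking the exponential moment, we have
\[
\E_te^{(D_{t+1}-D_t)/4}\le\exp\Big(\gamma_t\Big(-\frac14+\frac1{16}+o(1)\Big)\Big)\le e^{-\gamma_t/8}.
\]
Thus $\E e^{D_{t+1}/4}\le e^{-\gamma_t/8}\E e^{D_t/4}+C$. Since $\Gamma\to\infty$, it follows that $\E e^{D_t/4}=O(T)$ at all times in all cycles. Hence $\Prob(D_t>n^2)=O(Te^{-n^2/4})$. We also have $\Prob(\|Z_t\|>n)=O(e^{-n^2/4})$, and a union bound over the cycle completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:pass}}]
We correct the coordinate $nu$ so that the wall of the tube can only push it forward. Let
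\[
U(z,y)=nu+\frac{(r'(u)-\frac1n)\|y\|^2}{2\Lambda^2}.
\]
On the set $\|y\|\le3R$, the identities \eqref{der} and the bound $R/\Lambda\le T^{-\zeta}$ give
\[
U=nu+o(1),\qquad\partial_zU=\frac{1+O(T^{-2\zeta})}\Lambda,\qquad\|\nabla U\|^2=\frac{1+o(1)}{\Lambda^2},\qquad\tr\nabla^2U=\frac{b'+o(1)}{\Lambda^2},
\]
and $\|\nabla^kU\|=O(\Lambda^{-k})$ for $k=2,3$. If $0\le D\le n^2$, then $\|y\|=R(1+O(n^2T^{-\zeta}))$, so
\[
\langle\nabla D,\nabla U\rangle=\frac{(r'-\frac1n)\|y\|}{\Lambda^2}-R'\partial_zU=\frac R{\Lambda^2}\Big(-\frac1n+O(n^2T^{-\zeta})\Big)<0 .
\]
Since $\rho'\ge0$, every point with $D\le n^2$ satisfies
\begin{equation}\label{drift}
-\langle\nabla F,\nabla U\rangle+\theta_t\tr\nabla^2U\ge\frac{\mu_t(u)-o(1)}{\Lambda^2}.
\end{equation}

Let $\varphi$ be smooth and nonincreasing, with $\varphi(s)=e^{-\lambda s}$ for $s\le-2$ and $\varphi(s)=0$ for $s\ge-1$. Put $s=U-n(a'+g)$ and $\Phi=\varphi(s)$. Consider a point $X$ with $D\le n^2$ and $u>a-g$. Let $X^+$ be the result of one step in which $Z_t$ is replaced by $Z_t\mathbf 1_{\|Z_t\|\le n}$. This step has length $o(1)$, mean $-\gamma_t\nabla F$, second moment matrix $2\gamma_t\theta_tI+o(\gamma_t)$, and third absolute moment $o(\gamma_t)$. We apply Taylor's formula, \eqref{drift} and $\varphi'\le0$ in three cases.
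\begin{itemize}
\item If $s\le-3$, then $u\in I$ and
\[
\E\Phi(X^+)\le\Phi(X)\Big(1+\frac{\gamma_t}{\Lambda^2}\big(-\lambda\mu_t+\lambda^2\theta_t+o(1)\big)\Big)\le\Phi(X)\Big(1-\frac{\lambda c\gamma_t}{2\Lambda^2}\Big).
\]
\item If $-3<s<0$, then $\Phi(X)\le C$ and $\E\Phi(X^+)\le\Phi(X)+C\gamma_t\Lambda^{-2}$. Here $\Lambda=\Theta(T^{h(a'+g)})$, because $|u-a'-g|\le\frac4n$.
\item If $s\ge0$, then $\Phi(X^+)=\Phi(X)=0$.
\end{itemize}
Let $Y_t=\Phi(X_t)$ as long as the stretch has been tame, and $Y_t=0$ afterwards. Let $t^\circ$ be the first time at which $u_t\le a-g$. Since $\Phi\ge0$, the three cases show that, for $t<t^\circ$,
\begin{equation}\label{super}
\E_tY_{t+1}\le\Big(1-\frac{\lambda c}2\gamma_tT^{-2\max_Ih}\Big)Y_t+C\gamma_tT^{-2h(a'+g)}.
\end{equation}
Initially $Y_{t_0}\le2T^{\lambda(a'+g-a)}$. On the event in (i), $Y_{t^\circ}\ge\frac12T^{\lambda(a'+2g-a)}$. Optional stopping in \eqref{super} and Markov's inequality prove (i).

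Under the condition in (ii), iterating \eqref{super} gives
\[
\E[Y_{t_1};\,t^\circ>t_1]\le2T^{\lambda(a'+g-a)}e^{-\lambda cT^c/2}+C\Gamma_{t_0,t_1}T^{-2h(a'+g)}.
\]
On a tame stretch with $u_{t_1}<a'$, we have $Y_{t_1}\ge\frac12T^{\lambda g}$. Markov's inequality and (i) prove (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cycle}}]
We write the proof for $j=0$. For $j>0$ it is a translate. For $j<0$ the term $\chi b'\ge0$ is absent from $\omega$, which only increases $\mu_t$.

By uniform continuity, we can choose $g\le\zeta$ with $m=2/g$ an integer and
\[
\vartheta\Big(h(u')+\frac g2\Big)\ge\Big(1-\frac\varepsilon2\Big)\vartheta(h(u))\qquad\text{whenever }|u-u'|\le3g .
\]
Put $\nu=g\min\{1,\frac\delta4\}$. We apply Lemma~\ref{lem:pass}(ii) to $m+2$ consecutive stretches.

\emph{Climbing.} Let $a_k=\frac12+kg$ for $0\le k\le m$. For $k\ge1$, let $h_k=h(a_k+g)$ and
\[
s_0=1,\qquad s_k=s_{k-1}+\lceil T^{\beta+2h_k+\nu}\rceil .
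\]
Since $h$ is nondecreasing on $[0,3]$, we have $s_k=T^{\beta+2h_k+\nu+o(1)}\le T^{1-\zeta+o(1)}$. Definition~\ref{def:reg}(a) gives $\theta_t\ge\vartheta(h_k+\frac\nu2)-o(1)$ for $t\le s_k$. Consequently $\Gamma_{s_{k-1},s_k}=T^{2h_k+\nu+o(1)}$. Moreover, on $[a_{k-1}-g,a_k+g]$ and for these $t$, we have $\theta_t\ge\chi$, and so
\[
\mu_t=(\theta_t-\chi)b'+\delta\ge\delta .
\]
Take $\lambda=\frac\delta2$. The passage from $u\ge a_{k-1}$ at time $s_{k-1}$ to $u\ge a_k$ at time $s_k$ fails on a tame stretch with probability at most $T^{-\delta g/2+\nu+o(1)}\le T^{-\delta g/4+o(1)}$. At the end of these stretches, $u\ge a_m=\frac52$.

\emph{Waiting.} On $I=[2,3]$ we have $\mu_t=\delta$ at all times, and $h=\alpha-\zeta$. Also, $T^{2\alpha-\zeta}\le\Gamma_{s_m,t_c}\le T^{2\alpha+o(1)}$. Apply the lemma with $a=a'=\frac52$, margin $\frac12$ and $\lambda=\frac\delta2$. Then $u_{t_c}\ge\frac52$, with failure probability at most
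\begin{equation}\label{wait}
T^{-\delta/4+2\zeta+o(1)}\le T^{-\delta/8+o(1)}.
\end{equation}

\emph{Sliding.} For $t\ge t_c$, we have $\theta_t=o(1)$, so $\mu_t=\delta+o(1)$ on $I=[2,5]$. Also, $\Gamma_{t_c,T+1}=T^{2\alpha+o(1)}$. Apply the lemma with $a=\frac52$, $a'=\frac92$, margin $\frac12$ and $\lambda=\delta+2$. Then $u_{T+1}\ge\frac92$, with failure probability $O(T^{-\delta/2})$.

Adding the failure probabilities proves (i). For (ii), Lemma~\ref{lem:pass}(i) shows that \eqref{wait} also bounds the probability of a tame passage from $u\ge4i+\frac52$ down to $u\le4i+2$, for any $i$ and any starting time in the cycle. To end at level $j-k$ or below, the iterate must make such passages successively for $i=j-1,\dots,j-k+1$. Since the steps have length $o(1)$, each passage ends above the starting threshold of the next one. The strong Markov property gives (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:release}}]
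Here $\alpha=\frac14$. We use the construction of Section~\ref{sec:tube} with small $\varepsilon$, small $\zeta\le\frac1{16}$, and $h_0=2\zeta$. Then $r=h-\zeta$ and $b'=(d-2)h'$. We first fix $h$, and then $g$ from Lemma~\ref{lem:cycle}. Next we fix $\delta\ge16\zeta$ with $\delta g/5\ge K+1$, and finally we take $d$ large. By \eqref{kappa}, these choices can make $e_0n\kappa/H_T$ as close to $1$ as we wish.

\emph{Step 1: one level per cycle.} Choose closed intervals $I_1\subset(3,4)$ and $I_2\subset(5,6)$ of positive length, with $h'\le-c_1$ on $I_1$ and $h'\ge c_1$ on $I_2$, for some $c_1>0$. Let $\theta_*=\frac12\min\chi>0$. The bound
\[
\mu_t\le\delta-(d-2)c_1\theta_*
\]
holds on $I_1$ while $\theta_t\ge\theta_*$, and on $I_2$ once $\theta_t<\theta_*$.

Apply Lemma~\ref{lem:pass}(i) to the reflected profile $(r(-u),h(-u),-\omega(-u))$, whose drift is $-\mu_t(-u)$. If $d$ is large, $\lambda$ can be taken so large that a tame forward crossing of either interval, during its phase, has probability at most $T^{-K-1}$. Thus a cycle that starts at $u\le2$ stays below $4$ in the first phase and below $6$ in the second, apart from these events. The same holds after translation by $4j$, $j\ge0$.

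Combine this with Lemmas~\ref{lem:tame} and~\ref{lem:cycle}(i). With probability $1-O(\frac1T)$, every cycle $i\le l$ starts with $u\in[4i-\frac72,4i-2]$ and keeps $u<4i+2$. Let $z_*$ be the point with $u=4(l-1)+\frac52$. With probability $1-O(\frac1T)$, the first visit to $\{z\ge z_*\}$ therefore occurs in cycle $l$, at a time $t_*\le T^{1-\zeta/2}+1$, and it overshoots $z_*$ by at most $1$.

\emph{Step 2: a slope beyond $z_*$.} Let $\Lambda_*=T^{1/4-\zeta}$, and define $G$ and $\bar s$ by
\[
G^2\Gamma=(1-\varepsilon)n(l-1)\kappa,\qquad\bar s=(1+\varepsilon)G\Gamma .
\]
Since $l\ge T^{1/4}$ and $\Gamma=\Theta(\sqrt T)$, we have $G\ge T^{-1/8}\ge\delta/\Lambda_*$ for large $T$. For $z\ge z_*$, we redefine $R(z)=R(z_*)$ and $w'(z)=-q(z-z_*)$, where
\[
q(s)=\min\Big\{\frac\delta{\Lambda_*}+\frac s4,\ G,\ \frac{(\bar s+4G-s)_+}4\Big\}.
\]
The new function is $1$-smooth, and the run is unchanged up to time $t_*$. The total drop beyond $z_*$ is at most
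\[
G(\bar s+4G)\le n(l-1)\kappa\le w(z_*)-\min F,
\]
where $\min F$ refers to the original function. Hence the initial point is still a global minimizer.

\emph{Step 3: the descent.} For $t\ge t_*$ put $\hat z_t=z_t-z_*$, and let $N_t$ be the sum of the noise terms in the $z$ coordinate since time $t_*$. On $\{\hat z\ge-\Lambda_*\}$ the radius is constant, so the drift of $\hat z_t$ in step $t$ lies in $[0,\gamma_tG]$. With probability $1-o(1)$,
\begin{equation}\label{noise}
|N_t-N_s|\le n\sqrt{\Gamma_{s,t}}\qquad\text{for all }t_*\le s\le t\le T+1,
\end{equation}
by a Gaussian tail bound and a union bound.

Over the first $\lceil T^{4/5}\rceil$ steps after $t_*$, the variance of $N_t$ grows to $T^{3/10+o(1)}$, in increments of size $o(1)$. We have $\frac17<\frac3{20}<\frac14-\zeta$. By the reflection principle for Brownian motion, with probability $1-o(1)$ the process $N_t$ exceeds $T^{1/7}$ during these steps and stays above $-\Lambda_*$. Since $\hat z_t\ge N_t$ there, $\hat z_t$ also reaches $T^{1/7}$.

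As long as $\hat z$ has stayed above $-\Lambda_*$, \eqref{noise} gives $\hat z_t\le1+G\Gamma+n\sqrt\Gamma\le\bar s$. Now suppose that $\hat z_s\ge T^{1/7}$, and put $v=\min\{\hat z_s/8,G\}\ge T^{-1/8}$. Then $q\ge v$ on $[\hat z_s/2,\bar s]$. Induction on $t\ge s$ and \eqref{noise} give
\[
\hat z_t\ge\hat z_s+v\Gamma_{s,t}-n\sqrt{\Gamma_{s,t}}\ge\hat z_s-\frac{n^2}{2v}+\frac v2\Gamma_{s,t}\ge\frac{\hat z_s}2+\frac v2\Gamma_{s,t}.
\]
Thus, while $\hat z_s\le8G$, the position doubles by the time $\Gamma_{s,t}$ reaches $24$. After $O(n)$ doublings it is at least $8G$. It then remains in $[4G,\bar s]$, where $q=G$, until the end of the cycle.

The steps of cycle $l$ before that moment have total weight $O\big(L\eta_0(T^{1-\zeta/2}+T^{4/5})+n\big)=o(\Gamma)$. Therefore
\[
\E\|\nabla f(\bar x_l)\|^2\ge(1-o(1))\,e_0LG^2=(1-o(1))(1-\varepsilon)\frac{(l-1)\,e_0n\kappa}S .
\]
This is at least $c_*\,lH_T/S$ when $\varepsilon$ and $\zeta$ are small and $d$ is large.
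\end{proof}

\end{document}
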